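# Minimax Reward Gaps for Tail-Aware Direct Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail-Aware Direct Preference Optimization (TDPO) learns the optimizer of a Rényi-regularized objective of order $\alpha>1$ from pairwise preferences. For $\alpha>2$, the existing bound on its absolute unregularized optimality gap is $n^{-\alpha/[4(\alpha-1)]}$, with no matching lower bound. We show that the same algorithm, under the same assumptions, attains the faster rate $n^{-(\alpha-1)/(3\alpha-4)}$, and that this exponent is optimal.

More generally, we determine the minimax gap for every $\alpha>1$ when the penalty parameter is smaller than the logit bound. For $N$ candidate policies and confidence $1-\delta$, it has order

$$\min\Big\{1,\ \sqrt{\tfrac{\log(1/\delta)}{n}}+\Big(\tfrac{\log(N/\delta)}{n}\Big)^{\gamma_\alpha}\Big\},$$

with an explicit exponent $\gamma_\alpha$ that changes form at $\alpha=3/2$ and $\alpha=2$. For $\alpha\le2$, a calibrated variant of TDPO attains this rate, removing the class size from the $n^{-1/2}$ term. The lower bound allows arbitrary randomized policy outputs.

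## 1 Introduction and Background

Direct preference methods fit a policy to comparison data by expressing the reward through the policy's density ratio (Rafailov et al., 2023). The regularizer determines this expression, and therefore also determines how estimation error turns into reward error. Anonymous (2026) introduced TDPO, in which a Rényi penalty makes the reward a power of the density ratio. That work found the optimal sample-size exponent for the *regularized* gap. For the gap in expected reward, its Theorem 4.4 gives only an upper bound. This leaves the question:

> How accurately can preference data reproduce the expected reward of the Rényi-regularized optimizer?

Let $\rho_X$ be a prompt distribution and $\pi_0$ a reference policy. Every policy $\pi$ is absolutely continuous with respect to $\pi_0$, with density ratio $\nu_\pi=d\pi/d\pi_0$. For a true reward $r_\star$, write $J(\pi)=\mathbb E_{\rho_X\otimes\pi}[r_\star]$. Given $\alpha>1$ and $\beta>0$, the target $\pi^\dagger$ maximizes

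$$J(\pi)-\frac{\beta}{\alpha}\,\mathcal C_\alpha(\pi),\qquad \mathcal C_\alpha(\pi):=\mathbb E_{\rho_X\otimes\pi_0}[\nu_\pi^\alpha]. \tag{1}$$

The *unregularized optimality gap* is $\operatorname{Gap}(\pi):=J(\pi^\dagger)-J(\pi)$. Like Theorem 4.4 of Anonymous (2026), our main result concerns $|\operatorname{Gap}|$. Its rate is governed by

$$\gamma_\alpha:=\begin{cases}1,&1<\alpha\le 3/2,\\[2pt] \dfrac1{2(\alpha-1)},&3/2<\alpha<2,\\[6pt] 1,&\alpha=2,\\[2pt] \dfrac{\alpha-1}{3\alpha-4},&\alpha>2.\end{cases} \tag{2}$$

**Contributions.** First, we improve the sample-size exponent of TDPO for every $\alpha>2$. The gain is

$$\frac{\alpha-1}{3\alpha-4}-\frac{\alpha}{4(\alpha-1)}=\frac{(\alpha-2)^2}{4(\alpha-1)(3\alpha-4)}>0.$$

At $\alpha=4$ the exponent rises from $1/3$ to $3/8$, and its limit as $\alpha\to\infty$ rises from $1/4$ to $1/3$. Second, for $1<\alpha\le2$, we construct an estimator for which class complexity enters only through a higher-order term. Third, we prove a lower bound that matches both upper bounds jointly in sample size, class size and confidence. Fourth, for $\alpha>2$ we show that TDPO can incur its worst-case gap as an actual loss of reward, and we give a selection rule with a polynomially smaller loss.

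## 2 Related work and notions

**Regularized preference learning.** The closest work is Anonymous (2026), whose model, assumptions and TDPO estimator we adopt. Its regularized lower bound uses density ratios near zero, as our main construction does. Aminian et al. (2025) bound the signed reward gap under KL regularization at order $\sqrt{\log(N/\delta)/n}$. Pessimistic methods (Zhan et al., 2024) and $\chi$PO (Huang et al., 2025) give one-sided $n^{-1/2}$ guarantees against covered comparators. Sharp analyses for KL and strongly convex $f$-divergences (Zhao et al., 2026; Ji et al., 2026) concern the regularized gap. These results do not determine the absolute reward gap for (1).

**Functional estimation.** Our calibration step uses classical one-step bias correction; see Balakrishnan et al. (2023) for its minimax theory and Frauen et al. (2026) for Bradley–Terry versions. Our lower bound compares reward distributions that agree on average but differ in a fractional moment. This idea comes from nonsmooth functional estimation (Lepski et al., 1999; Cai & Low, 2011; Collier et al., 2020). We reduce the resulting mixture to $N$ candidates by the random-codebook argument known as soft covering (Wyner, 1975).

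**Notation.** Throughout,

$$p=\alpha-1,\qquad q=1/p,\qquad \ell=\log(1/\delta),\qquad \Lambda=\log(N/\delta),$$

with $N\ge2$ and $0<\delta\le1/8$. We write $\mathbb E_x$ for expectation over $Y\sim\pi_0(\cdot\mid x)$, and $\sigma$ for the logistic function. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$, $\beta$ and the logit bound $V$ of Assumption 4.3.

## 3 From Tail-Aware DPO to Calibrated TDPO

### 3.1 The TDPO estimator

The data are $n$ independent tuples $(X_i,Y_i^+,Y_i^-,L_i)$. The prompt has law $\rho_X$, and the two responses are drawn independently from $\pi_0(\cdot\mid X_i)$. Let $\mathcal M_0$ be the law of this triple. The label $L_i\in\{0,1\}$ has conditional mean $\sigma(r_\star(X_i,Y_i^+)-r_\star(X_i,Y_i^-))$. Define

$$\Delta_\pi(x,y,y')=\beta\big[\nu_\pi(x,y)^p-\nu_\pi(x,y')^p\big],\qquad \widehat{\mathcal L}_n(\pi)=\frac1n\sum_{i=1}^n\big\{\log(1+e^{\Delta_{\pi,i}})-L_i\Delta_{\pi,i}\big\},$$

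where $\Delta_{\pi,i}=\Delta_\pi(X_i,Y_i^+,Y_i^-)$. TDPO returns any minimizer $\hat\pi$ of $\widehat{\mathcal L}_n$ over a candidate class $\mathcal H$.

### 3.2 Moment selection and calibration

We modify TDPO in two steps. The first chooses, among the candidates that fit the data, the one with the largest empirical $\alpha$-moment. Lemma 5.2 shows why this protects against a loss of reward.

**Algorithm 1** *Moment-selected TDPO*

1. **Input:** $n$ observations, $\pi_0$, $\mathcal H$, and parameters $\alpha,\beta,N,\delta$.
2. Form $\widehat{\mathcal H}=\{\pi\in\mathcal H:\widehat{\mathcal L}_n(\pi)\le\min_{\mathcal H}\widehat{\mathcal L}_n+2\Lambda/n\}$.
3. Return any $\tilde\pi\in\operatorname{argmax}_{\pi\in\widehat{\mathcal H}}\ \frac1n\sum_i\mathbb E_{X_i}[\nu_\pi^\alpha]$.

The second step estimates any excess of reward over the target and removes it by mixing with the reference policy.

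**Algorithm 2** *Calibrated TDPO* ($1<\alpha\le2$, $n\ge2$)

1. Run Algorithm 1 on the first $\lceil n/2\rceil$ observations, with $\delta/4$ in place of $\delta$, to obtain $\tilde\pi$.
2. With $v=\nu_{\tilde\pi}$ and the convention $0^0=1$, set
$$\phi=q\Big(v-\frac{v^{2-\alpha}}{\mathbb E_x v^{2-\alpha}}\Big),\qquad Z_i=\frac{L_i-\sigma(\Delta_{\tilde\pi,i})}{\sigma'(\Delta_{\tilde\pi,i})}. \tag{3}$$
3. On the remaining observations, let $\widehat\Gamma$ be the average of $\phi(X_i,Y_i^+)Z_i$, and let $\widehat U$ be the average of $(v(X_i,Y_i^+)-1)(\Delta_{\tilde\pi,i}+Z_i)$.
4. Choose $\hat\lambda\in\operatorname{argmin}_{\lambda\in[0,1]}|\widehat\Gamma+\lambda\widehat U|$, and return $\hat\pi_{\rm cal}=(1-\hat\lambda)\tilde\pi+\hat\lambda\pi_0$.

Neither algorithm requires knowledge of $\rho_X$.

## 4 Theory: Two Upper Bounds and a Matching Lower Bound

### 4.1 The absolute gap

**Assumption 4.1** (Finite candidate class). $|\mathcal H|\le N$.

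**Assumption 4.2** (Realizability). There are $\pi^\dagger\in\mathcal H$ and a function $t_\star$ such that $r_\star(x,y)=\beta\nu_{\pi^\dagger}(x,y)^p+t_\star(x)$.

**Assumption 4.3** (Bounded pairwise logit). Every $\pi\in\mathcal H$ satisfies $|\Delta_\pi|\le V$, $\mathcal M_0$-almost surely.

These are equivalent to the assumptions of Anonymous (2026). That paper derives the identity in Assumption 4.2 from two conditions: $\mathcal H$ contains the optimizer of (1), and $\beta\ge(\mathbb E_x(r_\star-\operatorname{ess\,inf}_y r_\star)^q)^p$ for almost every $x$. Conversely, the identity makes $\pi^\dagger$ optimal, by the tangent inequality for $z^\alpha$. It also gives the second condition, because $r_\star-\operatorname{ess\,inf}_y r_\star\le\beta\nu_{\pi^\dagger}^p$. Since $t_\star$ affects neither the data nor the gap, we set it to zero.

**Theorem 4.4** (Sharp bound for TDPO). *Let $\alpha>2$, suppose Assumptions 4.1–4.3 hold, and put $\varepsilon=(40e^V\Lambda/n)^{1/2}$. With probability at least $1-\delta$,*

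$$|\operatorname{Gap}(\hat\pi)|\le 2\beta\Big(\frac{(\alpha-1)\varepsilon^2}{\beta^2}\Big)^{\frac{\alpha-1}{3\alpha-4}}+\Big(2\sqrt{\alpha-1}+\sqrt{\mathcal C_2(\pi^\dagger)/2}\Big)\varepsilon .$$

Here $\mathcal C_2(\pi^\dagger)\le(1+V/\beta)^q$. Coverage appears only in the lower-order term.

**Theorem 4.5** (Sharp bound for calibrated TDPO). *Let $1<\alpha\le2$ and $n\ge2$, and suppose Assumptions 4.1–4.3 hold. With probability at least $1-\delta$,*

$$|\operatorname{Gap}(\hat\pi_{\rm cal})|\lesssim\sqrt{\ell/n}+(\Lambda/n)^{\gamma_\alpha}.$$

A *learner* receives the data, $\pi_0$, $\mathcal H$ and $(\alpha,\beta,V,N,\delta)$. It may randomize and may return any policy. Let $\mathfrak R(n,N,\delta)$ be the infimum of those $t$ for which some learner satisfies $\mathbb P(|\operatorname{Gap}|>t)\le\delta$ in every instance obeying Assumptions 4.1–4.3.

**Theorem 4.6** (Minimax rate). *Fix $\alpha>1$ and $0<\beta<V$. For all $n\ge1$, $N\ge2$ and $0<\delta\le1/8$,*

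$$\mathfrak R(n,N,\delta)\asymp\min\Big\{1,\ \sqrt{\frac{\log(1/\delta)}n}+\Big(\frac{\log(N/\delta)}n\Big)^{\gamma_\alpha}\Big\}.$$

*The lower bound holds on finite prompt and response spaces, even if the learner knows $\rho_X$.*

Table 1: Rates for $|\operatorname{Gap}|$ when $\Lambda\le n$.

| Order | Anonymous (2026), upper bound | This paper, upper and lower bound |
|---|---|---|
| $1<\alpha\le3/2$ | $(\Lambda/n)^{1/2}$ | $(\ell/n)^{1/2}+\Lambda/n$ |
| $3/2<\alpha<2$ | $(\Lambda/n)^{1/2}$ | $(\ell/n)^{1/2}+(\Lambda/n)^{1/[2(\alpha-1)]}$ |
| $\alpha=2$ | $(\Lambda/n)^{1/2}$ | $(\ell/n)^{1/2}+\Lambda/n$ |
| $\alpha>2$ | $(\Lambda/n)^{\alpha/[4(\alpha-1)]}$ | $(\Lambda/n)^{(\alpha-1)/(3\alpha-4)}$ |

The upper bounds hold for all $\beta,V>0$. The lower bound needs some restriction on $\beta$; see Remark A.2.

### 4.2 The signed gap

A user may care only about falling short of $J(\pi^\dagger)$. This does not improve the exponent of TDPO for $\alpha>2$, but moment selection does.

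**Theorem 4.7** (Reward shortfall).

*(i) For every $\alpha>1$, under Assumptions 4.1–4.3, the output of Algorithm 1 satisfies, with probability at least $1-2\delta$,*

$$\operatorname{Gap}(\tilde\pi)\lesssim(\Lambda/n)^{\min\{1,\ \alpha/[2(\alpha-1)]\}}.$$

*(ii) Fix $\alpha>2$ and $0<\beta<V$. There is $c_0>0$ such that, for all large $n$, some instance obeying Assumptions 4.1–4.3 with $|\mathcal H|=2$ has $\mathbb P(\operatorname{Gap}(\hat\pi)\ge c_0n^{-\gamma_\alpha})\ge c_0$.*

## 5 Rényi Geometry of the Reward Gap

Fix a prompt $x$ and a candidate $\pi\in\mathcal H$. Write

$$u=\nu_{\pi^\dagger},\quad v=\nu_\pi,\quad a=u^p,\quad b=v^p,\quad f=a-b,$$

$$c=\mathbb E_xf,\qquad g=f-c,\qquad s^2=\mathbb E_xg^2,\qquad G=\mathbb E_x[(u-v)a].$$

We call $a$ and $b$ *scores*. The quantities $c,s,G$ are functions of $x$, and

$$\operatorname{Gap}(\pi)=\beta\,\mathbb E G,\qquad \|\Delta_\pi-\Delta_{\pi^\dagger}\|^2_{L^2(\mathcal M_0)}=2\beta^2\,\mathbb Es^2. \tag{4}$$

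By normalization, each score has essential infimum at most $1$. By Assumption 4.3, its oscillation is at most $V/\beta$. Hence, almost surely,

$$0\le a,b\le A:=1+V/\beta,\qquad u,v\le K:=A^q,\qquad s\le A. \tag{5}$$

Also, every policy has $|\operatorname{Gap}|\le V$. The three lemmas below hold for almost every $x$.

### 5.1 Normalization controls the unobserved offset

Comparisons control the centered error $g$, but do not directly measure the offset $c$. The offset is constrained by $\mathbb E_xa^q=\mathbb E_xb^q=1$. The next lemma quantifies this constraint.

**Lemma 5.1** (Offset inequality). *If $\alpha\ge2$, then*

$$|c|\le2\max\big\{(2ps^2)^{1/(3-q)},\ (2ps^2)^{1/2}\big\}.$$

*If $1<\alpha\le2$, then $|c|\le Ks$.*

For $\alpha>2$, the exponent $1/(3-q)$ equals $\gamma_\alpha$. To see where it comes from, raise a score from $0$ to $h$ on a set of reference mass $w$. This moves probability $wh^q$ at squared score error $wh^2$. Normalization shifts the other scores by order $wh^q$, which can be hidden in the offset as long as it is at most of order $h$. Taking $w\asymp h^{1-q}$ gives a reward change of order $h$ at squared error of order $h^{3-q}$. Appendix A.4 makes this construction exact.

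### 5.2 Reward, moments and linearization

Set $\bar q=\min\{q,1\}$, $M=\mathbb E_x[u^\alpha-v^\alpha]$ and $S=\mathbb E_x[(u-v)f]\ge0$.

**Lemma 5.2** (Reward and moment). *For every $\alpha>1$,*

$$G\le M/\alpha+S,\qquad 0\le G-q\,\mathbb E_x[vf]\le(1+q)S,\qquad S\lesssim s^{1+\bar q},\qquad |M|\lesssim s^{\bar q}.$$

**Lemma 5.3** (Linearization). *Let $1<\alpha\le2$, and define $\phi$ from $v$ as in (3). Then $\mathbb E_x\phi=0$, $|\phi|\le qK$, and*

$$|G-\mathbb E_x[\phi f]|\lesssim s^{2\gamma_\alpha}.$$

The four cases in (2) reflect the regularity of the map $z\mapsto z^q$ from scores to density ratios. Its derivative is Lipschitz on $[0,A]$ for $\alpha\le3/2$, only Hölder for $3/2<\alpha<2$, constant for $\alpha=2$, and unbounded for $\alpha>2$.

## 6 Discussion

For $\alpha>2$ and $\beta<V$, TDPO is minimax optimal for the absolute reward gap, at a faster rate than its original analysis gave. For $\alpha\le2$, calibration attains the optimal dependence on class size. Calibration can deliberately lower the reward to match the target, so Algorithm 1 alone is the appropriate choice when only shortfall matters.

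The rates are sharp in $n$, $N$ and $\delta$. We do not claim sharp dependence on $\beta$ or $V$, and we do not determine the minimax rate for $\beta\ge V$. The guarantees are statistical: both algorithms assume exact optimization over $\mathcal H$ and exact expectations under $\pi_0$.

## A Proofs

### A.1 Proofs of Lemmas 5.1–5.3

All norms in this subsection are taken under $\pi_0(\cdot\mid x)$.

*Proof of Lemma 5.1.* Both claims are symmetric in $a$ and $b$, so assume $c>0$.

**Case 1: $q\le1$.** Put $h=c/2$. Then $b+h=a-g-h\le a+(|g|-h)_+$. Subadditivity of $z^q$ gives

$$(b+h)^q\le a^q+|g|^q\,\mathbf 1\{|g|>h\}\le a^q+g^2h^{q-2}.$$

The function $z\mapsto(z^p+h)^{1/p}$ is convex on $[0,\infty)$, since it is the $p$-norm of $(z,h^q)$ and $p\ge1$. Jensen's inequality and $\mathbb E_xv=1$ therefore give $\mathbb E_x(b+h)^q\ge(1+h)^q$. Taking expectations and using $\mathbb E_xa^q=1$, we obtain

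$$s^2h^{q-2}\ge(1+h)^q-1\ge qh(1+h)^{q-1}\ge\frac q2\min\{h,h^q\}.$$

If $h\le1$, this says $h^{3-q}\le2ps^2$. If $h>1$, it says $h^2\le2ps^2$.

**Case 2: $q\ge1$.** Let $\omega=b^{q-1}=v^{2-\alpha}$. By (5), $\omega\le A^{q-1}$ and $1=\mathbb E_x[\omega b]\le A\,\mathbb E_x\omega$. Thus

$$\mathbb E_x\omega\ge1/A,\qquad 0\le\bar\omega:=\omega/\mathbb E_x\omega\le K. \tag{6}$$

Convexity of $z^q$ gives $0=\mathbb E_x[a^q-b^q]\ge q\,\mathbb E_x[\omega f]$. Hence $c\le-\mathbb E_x[\bar\omega g]\le Ks$. □

*Proof of Lemma 5.2.* Since $M=\mathbb E_x[ua-vb]$, we have $G=M-\mathbb E_x[vf]$. The tangent inequalities for $z^{1+q}$ at $b$ and at $a$ give

$$(1+q)\,\mathbb E_x[vf]\le M\le(1+q)\,\mathbb E_x[uf]=(1+q)(\mathbb E_x[vf]+S).$$

The first two claims follow, using $q/(1+q)=1/\alpha$.

The bound on $S$ follows the proof of Theorem 4.5 in Anonymous (2026). Since $\mathbb E_x(u-v)=0$,

$$S=\mathbb E_x[(u-v)g]\le s\|u-v\|_2. \tag{7}$$

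If $q\le1$, then $|f|\ge|u-v|^p$, so $S\ge\|u-v\|_\alpha^\alpha\ge\|u-v\|_2^\alpha$. With (7), this gives $S\le s^{1+q}$. If $q\ge1$, then $|u-v|\le qA^{q-1}|f|$, so $\|u-v\|_2^2\le qA^{q-1}S$. With (7), this gives $S\le qA^{q-1}s^2$.

Finally, $|M|\le(1+q)K\,\mathbb E_x|f|\le(1+q)K(|c|+s)$. Lemma 5.1 now gives $|M|\lesssim s^{\bar q}$. For $q\le1$, this step uses $s\le A$ and $q\le2/(3-q)$. □

*Proof of Lemma 5.3.* We have $\phi=q(v-\bar\omega)$, so the first two claims follow from (5) and (6). Define

$$R:=\mathbb E_x[a^q-b^q-qb^{q-1}f]=-q\,\mathbb E_x[\omega f].$$

Then

$$G-\mathbb E_x[\phi f]=\big(G-q\,\mathbb E_x[vf]\big)-R/\mathbb E_x\omega .$$

The first term on the right is $O(s^2)$ by Lemma 5.2. If $q=1$, then $R=0$ and we are done.

If $q>1$, the function $z^{q-1}$ is Hölder of order $\min\{q-1,1\}$ on $[0,A]$. Since $\min\{q,2\}=2\gamma_\alpha$ in this case, Jensen's inequality and Lemma 5.1 give

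$$|R|\lesssim\mathbb E_x|f|^{2\gamma_\alpha}\le(c^2+s^2)^{\gamma_\alpha}\lesssim s^{2\gamma_\alpha}.$$

The claim follows from (6) and $s\le A$. □

### A.2 Proofs of Theorems 4.4 and 4.7(i)

We first record the standard Hellinger analysis of maximum likelihood (see Zhang, 2006), with explicit constants.

**Lemma A.1** (Likelihood localization). *Let $\varepsilon^2=40e^V\Lambda/n$. With probability at least $1-\delta$, all of the following hold:*

- *TDPO's output has $\mathbb Es^2\le\varepsilon^2/(2\beta^2)$.*
- *The target $\pi^\dagger$ belongs to $\widehat{\mathcal H}$.*
- *Every member of $\widehat{\mathcal H}$ has $\mathbb Es^2\le\varepsilon^2/\beta^2$.*

*Proof.* Let $P_\pi$ be the law of one observation with logit $\Delta_\pi$, and set $d_\pi^2=\int(\sqrt{dP_\pi}-\sqrt{dP_{\pi^\dagger}})^2$. By independence,

$$\mathbb E\exp\Big\{-\frac n2\big[\widehat{\mathcal L}_n(\pi)-\widehat{\mathcal L}_n(\pi^\dagger)\big]\Big\}=(1-d_\pi^2/2)^n\le e^{-nd_\pi^2/2}.$$

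Markov's inequality and a union bound show that, with probability at least $1-\delta$,

$$\widehat{\mathcal L}_n(\pi)-\widehat{\mathcal L}_n(\pi^\dagger)\ge d_\pi^2-2\Lambda/n\quad\text{for all }\pi\in\mathcal H.$$

On this event, $d_{\hat\pi}^2\le2\Lambda/n$, $\pi^\dagger\in\widehat{\mathcal H}$, and $d_\pi^2\le4\Lambda/n$ for every $\pi\in\widehat{\mathcal H}$.

Write $\sigma(t)=\sin^2\vartheta(t)$ with $\vartheta(t)\in(0,\pi/2)$. On $[-V,V]$ we have $\vartheta'(t)^2=\sigma'(t)/4\ge e^{-V}/16$. On a quarter of the unit circle, squared chord length is at least $4/5$ of squared arc length. Therefore

$$d_\pi^2\ge\frac{e^{-V}}{20}\|\Delta_\pi-\Delta_{\pi^\dagger}\|^2_{L^2(\mathcal M_0)}.$$

The result follows from (4). □

*Proof of Theorem 4.4.* Here $q<1$, so $|1-z^q|\le|1-z|$ for $z\ge0$. Taking $z=b/a$ gives $a|u-v|\le u|f|$, and this also holds when $a=0$. Consequently,

$$|G|\le\mathbb E_x[u|f|]\le|c|+s\,(\mathbb E_xu^2)^{1/2}.$$

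Average over prompts, and apply Lemma 5.1, Jensen's inequality and Cauchy–Schwarz:

$$\mathbb E|G|\le2(2p\,\mathbb Es^2)^{\gamma_\alpha}+2(2p\,\mathbb Es^2)^{1/2}+\big(\mathcal C_2(\pi^\dagger)\,\mathbb Es^2\big)^{1/2}.$$

Substitute $\mathbb Es^2\le\varepsilon^2/(2\beta^2)$ from Lemma A.1 and multiply by $\beta$. □

*Proof of Theorem 4.7(i).* Put $\eta=\Lambda/n$. Since $|\operatorname{Gap}|\le V$, we may assume $\eta\le1$. For each fixed candidate, the variables $M(X_i)$ are independent and bounded by $A$ in absolute value. Bernstein's inequality and a union bound give, with probability at least $1-\delta$, for all candidates,

$$\mathbb EM-\frac1n\sum_iM(X_i)\lesssim\sqrt{\eta\,\mathbb EM^2}+\eta.$$

Intersect this event with that of Lemma A.1, and take the candidate $\tilde\pi$. Since $\pi^\dagger\in\widehat{\mathcal H}$, the selection rule gives $\sum_iM(X_i)\le0$. We also have $\mathbb Es^2\lesssim\eta$.

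Lemma 5.2 and Jensen's inequality yield $\mathbb EM^2\lesssim\eta^{\bar q}$ and $\mathbb ES\lesssim\eta^{(1+\bar q)/2}$. Hence

$$\operatorname{Gap}(\tilde\pi)\le\beta\big(\mathbb EM/\alpha+\mathbb ES\big)\lesssim\eta^{(1+\bar q)/2}.$$

Finally, $(1+\bar q)/2=\min\{1,\alpha/[2(\alpha-1)]\}$. □

### A.3 Proof of Theorem 4.5

Again assume $\eta=\Lambda/n\le1$. Put $\Gamma=\operatorname{Gap}(\tilde\pi)$ and $U=J(\tilde\pi)-J(\pi_0)$. The preceding proof, applied to the first half of the data, shows that with probability at least $1-\delta/2$,

$$\Gamma_+\lesssim\eta,\qquad \mathbb Es^2\lesssim\eta. \tag{8}$$

Condition on a first half satisfying (8).

**Estimation error.** Taylor's formula on $[-V,V]$ gives

$$\mathbb E[Z_i\mid X_i,Y_i^+,Y_i^-]=\Delta_{\pi^\dagger,i}-\Delta_{\tilde\pi,i}+O\big((\Delta_{\pi^\dagger,i}-\Delta_{\tilde\pi,i})^2\big).$$

If $\mathbb E_x\psi=0$ for every $x$, conditional independence of the responses gives

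$$\mathbb E\big[\psi(X,Y^+)\{F(X,Y^+)-F(X,Y^-)\}\big]=\mathbb E_{\rho_X\otimes\pi_0}[\psi F].$$

Apply this with $(\psi,F)=(\phi,f)$ and with $(\psi,F)=(v-1,a)$. By (4), (8), Lemma 5.3 and Jensen's inequality,

$$\mathbb E\widehat\Gamma=\beta\,\mathbb E[\phi f]+O(\eta)=\Gamma+O(\eta^{\gamma_\alpha}),\qquad \mathbb E\widehat U=\beta\,\mathbb E[(v-1)a]+O(\eta)=U+O(\eta).$$

The summands of both averages are independent and bounded by a constant. By Hoeffding's inequality, with conditional probability at least $1-\delta/2$,

$$\mathcal E:=|\widehat\Gamma-\Gamma|+|\widehat U-U|\lesssim\sqrt{\ell/n}+\eta^{\gamma_\alpha}.$$

**Calibration.** The gap of $(1-\lambda)\tilde\pi+\lambda\pi_0$ is $\Gamma+\lambda U$. At $\lambda=1$ it equals

$$\operatorname{Gap}(\pi_0)=\beta\,\mathbb E[(u-1)(u^p-1)]\ge0.$$

If $\Gamma<0$, some $\lambda\in[0,1]$ therefore makes the gap zero. If $\Gamma\ge0$, the choice $\lambda=0$ gives gap $\Gamma$. In both cases $\min_{\lambda\in[0,1]}|\Gamma+\lambda U|\le\Gamma_+$. By the definition of $\hat\lambda$,

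$$|\Gamma+\hat\lambda U|\le\Gamma_++2\mathcal E\lesssim\sqrt{\ell/n}+\eta^{\gamma_\alpha}.\qquad\square$$

### A.4 Proof of Theorem 4.6

The upper bound follows from Theorems 4.4 and 4.5 and from $|\operatorname{Gap}|\le V$. We prove the lower bound.

Since $\beta<V$, we can fix $\tau\in(0,1/4]$ with $\beta(1+2\tau)^p\le V$. Every candidate below has density ratio at most $1+2\tau$, so Assumption 4.3 holds. Each candidate $\pi$ defines an environment with reward $\beta\nu_\pi^p$, so Assumption 4.2 holds.

We use two standard facts. First, because $\sigma'\le1/4$,

$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(t))\,\|\,\mathrm{Ber}(\sigma(t'))\big)\le(t-t')^2/8. \tag{9}$$

Second, by the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6), the two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$. Since $\delta^{1/4}/4>\delta$ for $\delta\le1/8$,

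$$\mathrm{KL}(P\|Q)\le\ell/4\ \Longrightarrow\ \text{every test has an error probability greater than }\delta. \tag{10}$$

**Step 1: The term $\sqrt{\ell/n}$.** Take one prompt and a uniform reference policy on two responses. The density ratio $(1+t,1-t)$ induces the reward difference

$$D(t)=\beta[(1+t)^p-(1-t)^p],$$

which is strictly increasing and Lipschitz on $[0,1/2]$. In this environment, the policy with ratio $(1+z,1-z)$ has gap $(t-z)D(t)/2$.

Use the two candidates $t\in\{\tau,\tau+\zeta\}$, where $\zeta=c_1\min\{1,\sqrt{\ell/n}\}$. By (9), a small enough constant $c_1\le\tau$ makes the $n$-sample KL divergence at most $\ell/4$. Test by rounding the learner's $z$ to the nearer candidate. An error implies $|\operatorname{Gap}|\ge\zeta D(\tau)/4$, so (10) gives

$$\mathfrak R\gtrsim\min\{1,\sqrt{\ell/n}\}. \tag{11}$$

**Step 2: The term $(\log N)/n$.** Let $d=\min\{\lfloor\log_2N\rfloor,n\}$, and keep the uniform reference on two responses. Give each of $d$ prompts probability $\tau/(4n)$. Put the remaining probability on one further prompt, where all candidates equal $\pi_0$.

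For $\xi\in\{\pm1\}^d$, the candidate indexed by $\xi$ has ratio $(1+\xi_j\tau,1-\xi_j\tau)$ at prompt $j$. A policy with ratios $(1+z_j,1-z_j)$, where $|z_j|\le1$, has

$$\operatorname{Gap}=\frac{\tau D(\tau)}{8n}\sum_{j=1}^d(\tau-\xi_jz_j).$$

Draw $\xi$ uniformly. The expected number of these $d$ prompts that appear in the data is at most $d\tau/4$. With probability at least $1/2$, at most $d\tau/2$ of them appear.

Given the data and the learner's randomness, the signs at unseen prompts are independent and uniform. Their contribution to $\sum_j\xi_jz_j$ is thus nonpositive with conditional probability at least $1/2$. So, with probability at least $1/4>\delta$, the gap is at least $\tau^2D(\tau)d/(16n)$. The same holds for some fixed $\xi$, and therefore

$$\mathfrak R\gtrsim\min\{1,(\log N)/n\}. \tag{12}$$

When $\gamma_\alpha=1$, (11) and (12) prove the theorem. From now on assume $\alpha>3/2$ and $\alpha\ne2$, that is, $q\in(0,2)\setminus\{1\}$.

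**Step 3: Environments with equal average preferences.** Let $\kappa\in(0,1/2]$ be a sufficiently small constant. In Steps 3 and 4, the constants in $O(\cdot)$ do not depend on $\kappa$. For $h\in(0,\kappa]$, put

$$w=\kappa h^{(1-q)_+},\qquad\text{so that}\qquad w\le\kappa,\quad wh^q\le\kappa h. \tag{13}$$

Take one prompt and the responses $0,\pm1,\dots,\pm B$, with $B=16n^2$. Response $0$ has reference probability $1-w$. The other responses form the *low block*, and each has probability $w/(2B)$. A policy that gives mass $m$ to the low block has score

$$T(m):=\Big(\frac{1-m}{1-w}\Big)^p$$

at response $0$. On $[0,w]$, the function $T$ has Lipschitz constant $O(1)$ and equals $1+O(\kappa)$.

For $\xi\in\{\pm1\}^B$, extend the signs by $\xi_{-j}=-\xi_j$. Define the *alternative* $\pi_\xi$ by the scores

$$a_\xi(j)=(1+\xi_j)h\quad(j\ne0),\qquad a_\xi(0)=T(m_1),\qquad m_1:=2^{q-1}wh^q.$$

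For $\theta\in[1/2,3/2]$, define the *null* $\pi_\circ$ by

$$a_\circ(j)=\theta h\quad(j\ne0),\qquad a_\circ(0)=T(m_0),\qquad m_0:=\theta^qwh^q.$$

These scores define normalized policies, with low-block masses $m_1$ and $m_0$. Both masses are at most $w$. All density ratios are at most $1/(1-\kappa)$, which is at most $1+2\tau$ for small $\kappa$.

We now choose $\theta$. Define $\bar D\in[T(m_1)-2h,\,T(m_1)]$ by

$$\sigma(\beta\bar D)=\tfrac12\sigma\big(\beta T(m_1)\big)+\tfrac12\sigma\big(\beta(T(m_1)-2h)\big). \tag{14}$$

Taylor's formula and the lower bound on $\sigma'$ over $[-V,V]$ give $\bar D=T(m_1)-h+O(h^2)$. By (13), uniformly in $\theta\in[1/2,3/2]$,

$$T(\theta^qwh^q)-\theta h-\bar D=(1-\theta)h+O(wh^q+h^2)=h\,[1-\theta+O(\kappa)].$$

For small $\kappa$, the intermediate value theorem provides a root $\theta=1+O(\kappa)$. With this choice,

$$a_\circ(0)-a_\circ(j)=\bar D\qquad\text{for all }j\ne0. \tag{15}$$

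**Step 4: Separation for arbitrary outputs.** Since $q\ne1$ and $\theta=1+O(\kappa)$, for small $\kappa$ we have

$$\mu:=|m_0-m_1|\ge\tfrac12|1-2^{q-1}|\,wh^q.$$

In particular, $m_0,m_1=O(\mu)$.

In each environment, the score of response $0$ exceeds every low-block score by $1+O(\kappa)$. Let $m\in\{m_0,m_1\}$ be the target's low-block mass. Any policy with low-block mass $z$, however that mass is distributed, has

$$\operatorname{Gap}=\beta\big[z-m+O(\kappa)(z+m)\big].$$

If $|z-m|\ge\mu/2$, then $z+m=O(|z-m|)$. For small $\kappa$, it follows that

$$|z-m|\ge\mu/2\ \Longrightarrow\ |\operatorname{Gap}|\ge\beta\mu/4,\ \text{ and }\operatorname{Gap}\text{ has the sign of }z-m. \tag{16}$$

Every learner thus defines a test between the null and the alternatives: round $z$ to the nearer of $m_0$ and $m_1$. Whenever this test errs, $|\operatorname{Gap}|\ge\beta\mu/4$.

Now fix $\kappa$, and set $I=wh^2=\kappa h^{2+(1-q)_+}$. As $h$ varies, $I$ takes every value in $(0,I_0]$ for a constant $I_0>0$. Moreover,

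$$\mu\gtrsim wh^q=\kappa h^{\max\{q,1\}}\asymp I^{\gamma_\alpha}, \tag{17}$$

because $\max\{q,1\}/(2+(1-q)_+)$ equals $1/(3-q)$ for $q<1$ and $q/2$ for $q>1$.

**Step 5: Dependence on confidence.** The logits of $\pi_\xi$ and $\pi_\circ$ agree on the pair $(0,0)$. By (15), they differ by at most $2\beta h$ on every other pair. Those pairs have total probability at most $2w$, so (9) gives

$$\mathrm{KL}(P_{\pi_\xi}\|P_{\pi_\circ})\le\beta^2I. \tag{18}$$

Take $\mathcal H=\{\pi_\circ,\pi_\xi\}$ for any one $\xi$, and $I=\min\{I_0,\ell/(4\beta^2n)\}$. Then (10), (16) and (17) yield

$$\mathfrak R\gtrsim\min\{1,\ell/n\}^{\gamma_\alpha}. \tag{19}$$

If $N\le16$, then $\log N\le2\ell$, and (11) and (19) finish the proof.

**Step 6: Dependence on class size.** Assume $N\ge17$. The *design*, meaning the list of $n$ response pairs, has the same law in all environments. Call it *good* if:

- no two of the $2n$ sampled responses lie in the same set $\{j,-j\}$ with $j\ne0$; and
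- at most $16nw$ comparisons involve the low block.

The first condition fails with probability at most $\binom{2n}2/B\le1/8$. The second fails with probability at most $1/8$, by Markov's inequality.

Fix a good design, and let $Q_\xi$ be the likelihood ratio of the labels under $\pi_\xi$ with respect to $\pi_\circ$. Draw $\xi$ uniformly. Different comparisons depend on disjoint coordinates of $\xi$, so the labels remain independent after averaging over $\xi$.

Each averaged label also has its null distribution. For a comparison between $0$ and a low-block response, this is (14)–(15). For every other comparison, both means are $1/2$ by symmetry. Hence

$$\mathbb E_\xi Q_\xi=1\qquad\text{for every label vector.} \tag{20}$$

For fixed $\xi$, each comparison involving the low block has Bernoulli $\chi^2$-divergence at most $Ch^2$ from the null, for a constant $C$. This holds because the two logits lie in $[-V,V]$ and differ by at most $2\beta h$. The other comparisons have divergence zero. Writing $\mathbb E_\circ$ for expectation over the null labels,

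$$\mathbb E_\circ Q_\xi^2\le(1+Ch^2)^{16nw}\le e^{16CnI}. \tag{21}$$

Choose $I=\min\{I_0,\log(N-1)/(32Cn)\}$. Draw $\xi^1,\dots,\xi^{N-1}$ uniformly, independently of each other and of the design. By (20) and (21),

$$\mathbb E_{\xi^1,\dots,\xi^{N-1}}\,\mathbb E_\circ\Big(\frac1{N-1}\sum_kQ_{\xi^k}-1\Big)^2\le\frac{e^{16CnI}}{N-1}\le(N-1)^{-1/2}\le\frac14.$$

So, on a good design, the total variation distance between the null and the uniform mixture of the sampled alternatives has expectation at most $1/4$. Designs that are not good have probability at most $1/4$. Some deterministic choice of $\xi^1,\dots,\xi^{N-1}$ therefore satisfies

$$\mathrm{TV}\Big(P_{\pi_\circ}^{\otimes n},\ \frac1{N-1}\sum_kP_{\pi_{\xi^k}}^{\otimes n}\Big)\le\frac12.$$

Let $\mathcal H$ consist of $\pi_\circ$ and these alternatives, so that $|\mathcal H|\le N$. Every test between the null and the alternatives errs with probability at least $1/4>\delta$ in some environment of this class. By (16) and (17),

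$$\mathfrak R\gtrsim\min\{1,(\log N)/n\}^{\gamma_\alpha}.$$

Together with (11) and (19), this proves the theorem. □

**Remark A.2** (The restriction on $\beta$). Suppose $\beta>V$ and $\alpha>2$. Each score has essential supremum at least $1$, so $a,b\ge1-V/\beta>0$ and $|u-v|\lesssim|f|$. Then $\|u-v\|_2^2\lesssim S$, and (7) gives $|G|\le A\|u-v\|_2\lesssim s$. TDPO therefore attains $\sqrt{\Lambda/n}$, so Theorem 4.6 does not extend to this regime.

### A.5 Proof of Theorem 4.7(ii)

Use the construction of Steps 3 and 4 with $I=1/n$, for $n$ large enough that $1/n\le I_0$. Take $\mathcal H=\{\pi_\circ,\pi_\xi\}$, and let $\pi_\xi$ be the truth. Let $W_i$ be the log-likelihood ratio of $\pi_\xi$ to $\pi_\circ$ for observation $i$.

The logistic loss is $1$-Lipschitz in the logit, so $|W_i|\le2\beta h$. By (18), $\mathbb E\sum_iW_i\le\beta^2$.

Pairs with exactly one low-block response have probability $2w(1-w)\ge w$. On these pairs, $|\Delta_{\pi_\xi}-\Delta_{\pi_\circ}|=\beta h+O(h^2)$. Since $h\to0$ as $n\to\infty$, conditioning on the pair gives, for large $n$,

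$$\operatorname{Var}\Big(\sum_iW_i\Big)\ge n\,\mathbb E\big[\sigma'(\Delta_{\pi_\xi})(\Delta_{\pi_\xi}-\Delta_{\pi_\circ})^2\big]\ge c_2\,nwh^2=c_2$$

for a constant $c_2>0$. By the Berry–Esseen theorem, the distribution function of the standardized sum is within $O(h)$ of the standard normal distribution function $\Phi$. Hence

$$\liminf_{n\to\infty}\ \mathbb P\Big(\sum_iW_i<0\Big)\ge\Phi(-\beta^2/\sqrt{c_2})>0.$$

On this event, TDPO returns $\pi_\circ$. Because $q<1$, we have $2^{q-1}<1$, and the choice of $\kappa$ gives $m_0>m_1$. By (16) and (17), $\operatorname{Gap}(\pi_\circ)\ge\beta\mu/4\gtrsim n^{-\gamma_\alpha}$. □
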